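\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xa}{X_{\mathrm{att}}}

\title{\bf Inner approximations of the maximal positively invariant set:\\ unconditional convergence and the sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oustry, Tacchi and Henrion introduced a moment-sum-of-squares hierarchy for the maximal positively invariant (MPI) set of a polynomial system. They proved its convergence, without a rate, assuming a finite average exit time and a transversality condition. We show that the same hierarchy converges for every polynomial system if its time parameter grows slowly with the order $k$. For a fixed parameter above the average exit time the error is $O(1/\log k)$, and this is optimal even under the original hypotheses. The sets produced are certified only over a finite horizon unless a slack variable vanishes. We remove this restriction by modifying one constraint. Every feasible point of the modified semidefinite program gives a subset of the MPI set, and near-optimal points recover in volume exactly those states that remain safe under some positive level of disturbance.
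\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SOS) hierarchy \cite{l10} has been used since \cite{hk14} to approximate sets defined by polynomial dynamics through linear matrix inequalities (LMI). It gives inner approximations of finite-time regions of attraction \cite{khj13} and outer approximations of the maximal positively invariant (MPI) set \cite{khj14}.

The inner problem in infinite time was addressed by Oustry, Tacchi and Henrion \cite{oth19}. Their program of order $k$ has a time parameter $T$, two polynomial unknowns $v,w$, and a scalar slack $u$. Their main theorem says that the optimal values tend to the volume of the complement of the MPI set, that $w$ tends in $L^1$ to the indicator of this complement, and that $u\to0$. It assumes a stable equilibrium, a transversality condition on the boundary of the unknown MPI set, and that $T$ exceeds the average exit time, which is unknown and may be infinite. No rate is given. Moreover, a subset of the MPI set is certified only when $u$ is exactly zero.

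Convergent inner approximations are known for the region of attraction of a given exponentially stable equilibrium, by work of Xue et al.\ \cite{x18} and of Jones and Peet \cite{jp21}. Rates for related hierarchies were obtained in \cite{khj17,kh18} and improved by Schlosser, Tacchi and Lazarev \cite{stl24}, who treat optimal control, exit locations of diffusions, and volumes. To our knowledge, no upper or lower bound on the rate was known for the hierarchy of \cite{oth19}.

The contributions of this paper are:
\begin{enumerate}
\item An error bound $C(1+T)/\log k$ for the hierarchy of \cite{oth19}, with a formula for its limit, valid for every $T$ and every polynomial system. It yields convergence with no hypothesis on the dynamics (Theorem~\ref{thm:main}).
\item A matching lower bound for a planar system that satisfies the hypotheses of \cite{oth19}, and a description of all the schedules $T=T_k$ that work for every system (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
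\item A variant whose feasible points all give subsets of the MPI set, whatever the value of $u$, together with its exact limit and an error bound (Theorem~\ref{thm:inner}). It needs no information on the number, location or type of the attractors.
\end{enumerate}

Section~\ref{sec:statement} fixes the setting. Section~\ref{sec:inner} contains the hierarchies and their convergence analysis. Section~\ref{sec:examples} treats two examples, the first of which gives the lower bound, and Section~\ref{sec:conclusions} concludes.

\section{Problem statement}\label{sec:statement}

Let $\varphi_t$ be the local flow of
\[
\dot x=f(x),\qquad x\in\R^n,
\]
where $f$ is polynomial. For polynomials $g_1,\dots,g_{n_X}$ with product $G$, set
\[
X:=\{x: g_i(x)\ge0\ \forall i\},\qquad \Omega:=\{x: g_i(x)>0\ \forall i\},\qquad Z:=X\setminus\Omega=X\cap\{G=0\}.
\]
\begin{assumption}
The set $\Omega$ is non-empty and $g_1(x)=R^2-|x|^2$.
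\end{assumption}
This is our only standing assumption. We write $B$ for the ball $\{g_1\ge0\}$ and $\lambda$ for Lebesgue measure, so $\lambda(Z)=0$. When no $g_i$ vanishes in the interior of $X$, we have $\Omega=\mathrm{int}(X)$ and $Z=\partial X$. This identification is implicit in \cite{oth19}, where $\partial X$ is encoded by $G=0$.

For $x\in X$ let $\tau(x):=\inf\{t\ge0:\varphi_t(x)\notin\Omega\}$. The MPI set, its complement and the average exit time are
\[
X_\infty:=\{\tau=\infty\},\qquad E:=X\setminus X_\infty,\qquad \bar\tau:=\frac1{\lambda(X)}\int_E\tau\,d\lambda\in[0,\infty].
\]
We want to approximate $X_\infty$. For comparison, the hypotheses of \cite{oth19} are:
\begin{itemize}
\item[(H1)] $X$ contains a Lyapunov-stable equilibrium;
\item[(H2)] $\bar\tau<\infty$;
\item[(H3)] $f$ points strictly into $X$ on $\partial X_\infty\cap\partial X$.
\end{itemize}
We assume none of them. Note that (H2) already fails for $\dot x=x^2$ on $[-1,1]$.

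A \emph{$\delta$-trajectory} is an absolutely continuous curve $\gamma$ whose defect $|\dot\gamma-f(\gamma)|$ is at most $\delta$ almost everywhere. For $\delta>0$ and $x\in\R^n$ define
\[
\Omega_\delta:=X\cap\{G\ge\delta\},\qquad
\tau_\delta(x):=\inf\{t\ge0:\gamma(t)\notin\Omega_\delta\text{ for some $\delta$-trajectory $\gamma$ from }x\}.
\]
The sets $\{\tau_\delta<t\}$ are open, by continuous dependence on the initial state, so $\tau_\delta$ is Borel. Below, the constants $c,C>0$ and the meaning of ``large $k$'' depend only on $f$ and the $g_i$.

\section{Inner approximations of the MPI set}\label{sec:inner}

We first bound the cost of every feasible point from below. We then build explicit SOS certificates from $\tau_\delta$, with $\delta$ of order $(\log k)/k$. Both convergence theorems rest on this construction.

\subsection{Dual LP}

For $T>0$, the dual linear program (LP) of \cite{oth19} is
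\begin{equation}\label{LP}
\begin{array}{rl}
d^T:=\inf & J(u,w):=\displaystyle\int_X w\,d\lambda+uT\lambda(X)\\[2mm]
\text{s.t.}& \nabla v\cdot f\le u,\quad w\ge v+1,\quad w\ge0\ \text{ on }X,\qquad v\ge0\ \text{ on }Z,
\end{array}
\end{equation}
over $u\ge0$, $v\in\mathcal C^1(X)$ and $w\in\mathcal C^0(X)$. Put
\[
D(u):=\int_E\min(1,u\tau)\,d\lambda,\qquad
\ell^T:=\inf_{u\ge0}\big(\lambda(E)-D(u)+uT\lambda(X)\big).
\]
The function $D$ is concave and non-decreasing. As $u\downarrow0$, we have $D(u)\to0$ by dominated convergence and $D(u)/u\uparrow\bar\tau\lambda(X)$ by monotone convergence.

\begin{lemma}\label{lem:weak}
If $(u,v,w)$ is feasible for \eqref{LP}, then $v\ge-u\tau$ on $E$, and
\begin{align}
J(u,w)&\ge\int_{X_\infty}w\,d\lambda+\lambda(E)-D(u)+uT\lambda(X)\ \ge\ \ell^T,\label{weak}\\
\|w-\one_E\|_{L^1(X)}&\le J(u,w)-\lambda(E)+2D(u).\label{L1}
\end{align}
\end{lemma}
\begin{proof}
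For $x\in E$ we have $0\le v(\varphi_{\tau(x)}(x))\le v(x)+u\tau(x)$. Hence $w\ge1-\min(1,u\tau)$ on $E$. This gives \eqref{weak}, and also $\int_X(\one_E-w)_+\le D(u)$. Then \eqref{L1} follows from $|a|=a+2(-a)_+$.
\end{proof}

\begin{lemma}\label{lem:limit}
We have $\lambda(E)-D(1/T)\le\ell^T\le\lambda(E)$. Moreover, $\ell^T=\lambda(E)$ if and only if $T\ge\bar\tau$.
\end{lemma}
\begin{proof}
The upper bound comes from $u=0$. If $u\ge1/T$ then $uT\lambda(X)\ge D(u)$, and if $u\le1/T$ then $D(u)\le D(1/T)$. This proves the lower bound. Finally, $\ell^T=\lambda(E)$ means that $D(u)/u\le T\lambda(X)$ for all $u>0$.
\end{proof}

\subsection{LMI approximations}

Let $Q_k$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ig_i$, with the $\sigma_i$ SOS and every term of degree at most $2k$. Let $Q_k^Z:=Q_k+G\,\R_{2(k-\kappa)}[x]$, where $\kappa:=\lceil(\deg G)/2\rceil$. The hierarchy of \cite{oth19} is
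\begin{equation}\label{SOS}
d_k^T:=\inf J(u,w)\quad\text{s.t.}\quad u-\nabla v\cdot f\in Q_{k'},\quad w-v-1\in Q_k,\quad w\in Q_k,\quad v\in Q_k^Z,
\end{equation}
over $u\ge0$ and $v,w\in\R_{2k}[x]$. Here $k'-k\ge0$ is a fixed offset whose value plays no role. We also consider the \emph{robust program}, in which the first constraint is replaced by the $2n$ constraints
\begin{equation}\label{ROB}
u-\nabla v\cdot f\pm\tfrac1k\,\partial_iv\in Q_{k'},\qquad i=1,\dots,n.
\end{equation}
Both are LMI problems. By averaging, a feasible point of the robust program is feasible for \eqref{SOS}, and hence for \eqref{LP}.

We use two standard facts.
\begin{itemize}
\item[(F1)] The integral of an integrable function with values in a finite-dimensional convex cone containing $0$ lies in that cone, whether or not the cone is closed.
\item[(F2)] (Markov--Luk\'acs.) A univariate polynomial $q(s)$ of degree at most $2m+1$ that is non-negative on $[a,b]$, $a<b$, equals $(s-a)\sigma+(b-s)\sigma'$ with $\sigma,\sigma'$ SOS of degree at most $2m$. So if $s(x)$ is quadratic and $s-a,\,b-s\in Q_j$, then $q(s(x))\in Q_{j+2m}$. The same holds with $Q^Z$ in place of $Q$.
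\end{itemize}

\begin{lemma}\label{lem:lip}
There are $\Lambda\ge1$ and $j\ge\deg f$ such that, for every $y\in B$ and every unit vector $\nu$, the polynomial $s_y(x):=|x-y|^2$ satisfies
\[
4R^2-s_y\in Q_j,\qquad \Lambda^2s_y-\big(\nu\cdot(f(x)-f(y))\big)^2\in Q_j,\qquad \Lambda^2s_y-G(y)^2\in Q_j^Z.
\]
\end{lemma}
\begin{proof}
First, $4R^2-s_y=2g_1(x)+2g_1(y)+|x+y|^2$. Next let $p:=(f,G)$, and write $p_i(x)-p_i(y)=a_i(x,y)\cdot(x-y)$ with polynomial vectors $a_i$. Choose $\Lambda$ so that $\Lambda^2-\sum_i|a_i|^2>0$ on $B\times B$. By Putinar's theorem \cite{p93}, this polynomial equals $\sigma_0+\sigma_1g_1(x)+\sigma_2g_1(y)$ with the $\sigma_i$ SOS in $(x,y)$.

Fix $y\in B$ and multiply by $s_y$. Add the polynomials $|a_i|^2s_y-(a_i\cdot(x-y))^2$, which are SOS by Lagrange's identity. We obtain
\[
\Lambda^2s_y-|p(x)-p(y)|^2\in Q_j
\]
with $j$ independent of $y$. Adding squares gives the second claim, and also $\Lambda^2s_y-(G(x)-G(y))^2\in Q_j$. Since $(G(x)-G(y))^2-G(y)^2$ is a multiple of $G(x)$, the third claim follows once $j\ge2\kappa$.
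\end{proof}

We enlarge $\Lambda$ so that it is also a Lipschitz constant of $f$ and $G$ on $2B$. For each $k$ set
\[
m:=\lfloor k/4\rfloor,\qquad r:=5R(2n+6)\frac{\log k}{k},\qquad \delta_k:=8\Lambda r,\qquad \eta:=k^{-n-5}.
\]
The following kernel is a Chebyshev needle polynomial, as in \cite{ks92}.

\begin{lemma}\label{lem:kernel}
For large $k$ there is a univariate polynomial $P$ of degree $2m$, a perfect square, such that $P\le\eta$ on $[r^2,4R^2]$ and $K(z):=P(|z|^2)$ has integral $1$ over $2B$.
\end{lemma}
\begin{proof}
Take $P(s):=c_k\,\mathsf T_m\big(1+\frac{r^2-s}{4R^2}\big)^2$, where $\mathsf T_m$ is the Chebyshev polynomial and $c_k$ normalizes the integral. Then $P\le c_k$ on $[r^2,4R^2]$. If $r\le R$ and $s\le r^2/4$, the argument of $\mathsf T_m$ is at least $1+\frac{3r^2}{16R^2}\ge\cosh\frac r{2R}$, so $P(s)\ge c_ke^{mr/R}/4$. Since $m\ge k/5$ for large $k$, we get $c_k\le Cr^{-n}e^{-mr/R}\le Ck^{-n-6}\le\eta$.
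\end{proof}

The next proposition is the main technical step. Its proof borrows two known devices: perturbing an equation so that its solution can be mollified \cite{k00}, and producing sums of squares with a polynomial kernel \cite{ff21}.

\begin{proposition}\label{prop}
Let $k$ be large and $\delta:=\delta_k$. For every $u\ge0$ there are $v,w$ such that $(u+k^{-n-2},v,w)$ is feasible for the robust program and
\[
\int_Xw\,d\lambda\le\int_{X\cap\{\tau_\delta<\infty\}}(1-u\tau_\delta)_+\,d\lambda+k^{-n-2}.
\]
\end{proposition}
\begin{proof}
We take $k$ so large that $5r\le R$, $\Lambda r\ge1/k$ and $j+2m\le k$.

\emph{Step 1: a smooth function.} Let $\chi_0:=1$ where $\tau_\delta=\infty$ and $\chi_0:=\min(1,u\tau_\delta)$ elsewhere. It vanishes outside $\Omega_\delta$. Along a $\delta$-trajectory, concatenation gives $\tau_\delta(\gamma(0))\le t+\tau_\delta(\gamma(t))$, so
\begin{equation}\label{dpp}
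\chi_0(\gamma(t))\ge\chi_0(\gamma(0))-ut.
\end{equation}
Let $\chi$ be the convolution of $\chi_0$ with a standard mollifier of radius $4r$. Then $0\le\chi\le1$, $\int\chi=\int\chi_0$ and $|\nabla\chi|\le C/r$.

On a segment of length at most $5r$ starting in $\Omega_\delta$ we have $G\ge3\Lambda r>0$, so no $g_i$ changes sign there. Hence
\begin{equation}\label{supp}
G(y)\ge\Lambda r\quad\text{and}\quad\{x:|x-y|\le r\}\subset\Omega\qquad\text{for all }y\in\operatorname{supp}\chi.
\end{equation}

Let $x\in B$, $|e|\le2\Lambda r$ and $|z|\le4r$. The line $t\mapsto x-z+t(f(x)+e)$ has defect at most $6\Lambda r+O(t)$. It is therefore a $\delta$-trajectory for small $t$, uniformly in $z$. Averaging \eqref{dpp} over $z$ and differentiating at $t=0$ gives $\nabla\chi(x)\cdot(f(x)+e)\ge-u$. Minimizing over $e$,
\begin{equation}\label{HJ}
u+\nabla\chi\cdot f\ge2\Lambda r\,|\nabla\chi|\quad\text{on }B.
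\end{equation}

\emph{Step 2: the polynomials and their cost.} Define
\[
v(x):=\eta\lambda(B)-\int_BK(x-y)\chi(y)\,dy,\qquad w:=1+v,\qquad U(x):=\int_BK(x-y)\,dy.
\]
These polynomials have degree at most $4m$. By \eqref{supp}, $\int_XK(x-y)\,dx\ge1-\eta\lambda(2B)$ for $y\in\operatorname{supp}\chi$. Thus $\int_Xw\le\int_X(1-\chi_0)+C\eta$, which gives the announced bound.

The polynomial $U$ is invariant under the orthogonal group, so it is a polynomial in $|x|^2$. It is at most $1$ on $B$. By (F2), $1-U\in Q_k$. Then (F1) gives
\[
w=\eta\lambda(B)+(1-U)+\int_BK(x-y)(1-\chi(y))\,dy\in Q_k.
\]
Also $w-v-1=0\in Q_k$.

\emph{Step 3: the boundary constraint.} For $y\in\operatorname{supp}\chi$, Lemma~\ref{lem:lip} and \eqref{supp} give $s_y-r^2\in Q_j^Z$. Applying (F2) on $[r^2,4R^2]$ gives $\eta-P(s_y)\in Q_k^Z$. Hence
\[
v=\eta\int_B(1-\chi(y))\,dy+\int_B\chi(y)\big(\eta-P(s_y)\big)\,dy\in Q_k^Z.
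\]

\emph{Step 4: the constraints \eqref{ROB}.} Let $e$ be a coordinate vector multiplied by $\pm1/k$, and let $a:=\Lambda r\ge|e|$. Integration by parts gives
\begin{equation}\label{lie}
u-\nabla v\cdot(f+e)=u(1-U)+\int_BP(s_y)\big[u+\nabla\chi(y)\cdot(f(x)+e)\big]\,dy.
\end{equation}
Fix $y\in B$. Write $\nabla\chi(y)=|\nabla\chi(y)|\,\nu$ with $|\nu|=1$, and put $h(x):=\nu\cdot(f(x)-f(y))$. The bracket in \eqref{lie} equals
\[
b(y)+|\nabla\chi(y)|\,(a+h(x)),\qquad b(y):=u+\nabla\chi(y)\cdot(f(y)+e)-a|\nabla\chi(y)|,
\]
and $b(y)\ge0$ by \eqref{HJ}. Now use the identity
\[
2a(a+h)=(a+h)^2+(\Lambda^2s_y-h^2)+\Lambda^2(r^2-s_y).
\]
After multiplication by $P(s_y)$, the first two terms on the right lie in $Q_k$, by Lemma~\ref{lem:lip}. For the third, the polynomial $P(s)(r^2-s)+4R^2\eta$ is non-negative on $[0,4R^2]$, so (F2) applies to it. Therefore
\[
P(s_y)(a+h)+2\Lambda R^2\eta/r\in Q_k.
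\]
By (F1), the polynomial \eqref{lie} lies in $Q_k$ once we add the constant
\[
\frac{2\Lambda R^2\eta}{r}\int_B|\nabla\chi|\le\frac{C\eta}{r^2}\le k^{-n-2}.
\]
None of the constants depends on $u$.
\end{proof}

\subsection{Convergence of the hierarchy}

It remains to compare $\tau_\delta$ with $\tau$. The next lemma shows that few trajectories come close to $Z$ without touching it. This is what replaces transversality.

\begin{lemma}\label{lem:graze}
There are $C_0,\beta>0$ such that, for all $t\ge0$ and $\delta>0$,
\[
\lambda\{x\in X:\tau_\delta(x)<t<\tau(x)\}\le C_0e^{C_0t}\delta^\beta.
\]
\end{lemma}
\begin{proof}
We use three facts about a non-empty bounded semi-algebraic set $A$.
\begin{itemize}
\item $\dim(\bar A\setminus A)<\dim A$ \cite[Prop.~2.8.13]{bcr}.
\item If $p,q$ are continuous semi-algebraic functions on $\bar A$ and $q$ vanishes wherever $p$ does, then $|q|\le C|p|^\beta$ for some $C,\beta>0$ (\L ojasiewicz's inequality \cite[Cor.~2.6.7]{bcr}).
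\item $A$ is covered by $O(\rho^{-\dim A})$ balls of radius $\rho\le1$ \cite[Ch.~5]{yc04}.
\end{itemize}

Let $N$ be the set in the statement and let $\theta:=\delta e^{\Lambda t}$. We may assume that $\theta$ is below a small constant, since otherwise the bound is trivial. If $x\in N$, some $\delta$-trajectory from $x$ stays in $X$ until a time $s\le t$ at which $G\le\delta$. Gronwall's inequality gives $G(\varphi_s(x))\le\delta+\delta(e^{\Lambda s}-1)\le\theta$.

Let $s(x)$ minimize $s\mapsto G(\varphi_s(x))$ on $[0,t]$, and put $y(x):=\varphi_{s(x)}(x)$. Then $y(x)\in\Omega$ and $G(y(x))\le\theta$. If $\nabla G\cdot f\equiv0$, we take $s(x)=0$. Otherwise, either $s(x)\in\{0,t\}$, or $y(x)$ lies in
\[
\Sigma:=\Omega\cap\{\nabla G\cdot f=0\},\qquad \dim\Sigma\le n-1.
\]

The zero set of $G$ in $X$ is $Z$, of dimension at most $n-1$. Its zero set in $\bar\Sigma$ is $W:=\bar\Sigma\setminus\Sigma$, of dimension at most $n-2$. Apply \L ojasiewicz's inequality to $G$ and the distance to each of these zero sets, with a common exponent $\beta$, and put $\rho:=\theta^\beta$. We find that
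\begin{itemize}
\item $X\cap\{G\le\theta\}$ is covered by $C\rho^{1-n}$ balls of radius $C\rho$;
\item $\Sigma\cap\{G\le\theta\}$ is covered by $C\rho^{2-n}$ balls of radius $C\rho$. (If $W=\emptyset$, this set is empty for small $\theta$.)
\end{itemize}
So all the pairs $(s(x),y(x))$, $x\in N$, are covered by $C(1+t)\rho^{1-n}$ sets of diameter $C\rho$.

Suppose the pairs of $x$ and $x'$ lie in the same set. Since $f$ is bounded on $B$, we have $|\varphi_{s(x)}(x)-\varphi_{s(x)}(x')|\le C\rho$. Both trajectories stay in $B$ on $[0,t]$, so Gronwall's inequality in reverse time gives $|x-x'|\le Ce^{\Lambda t}\rho$. Hence $\lambda(N)\le C(1+t)e^{n\Lambda t}\rho$, as required.
\end{proof}

\begin{theorem}\label{thm:main}
For every polynomial system, all large $k$ and all $T>0$,
\begin{equation}\label{rate}
\ell^T\le d_k^T\le\ell^T+C\,\frac{1+T}{\log k}.
\end{equation}
Let $(u_k,v_k,w_k)$ be $\frac1k$-optimal for \eqref{SOS}. Set $Y_k:=\{x\in\Omega:v_k(x)<-\frac12\}$ and
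\[
e_k:=|d_k^T-\lambda(E)|+u_k+\|w_k-\one_E\|_{L^1(X)}+\lambda(Y_k\triangle X_\infty).
\]
\begin{enumerate}
\item For fixed $T$, $d_k^T$ decreases to $d^T=\ell^T$. This limit is $\lambda(E)$ if and only if $T\ge\bar\tau$.
\item For fixed $T>\bar\tau$, $e_k=O(1/\log k)$.
\item For all $T\ge1$, even if $\bar\tau=\infty$,
\[
e_k\le C\Big(\frac T{\log k}+\frac1T+D(1/T)\Big).
\]
In particular $e_k\to0$ whenever $T=T_k\to\infty$ and $T_k=o(\log k)$, for instance with $T_k=\sqrt{\log k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:weak} gives $\ell^T\le d^T\le d_k^T$. For the upper bound, let $\delta:=\delta_k$ and $u_*:=2C_0/(\beta\log k)$. We have $(1-u\tau)_+=u\int_0^{1/u}\one_{\{\tau\le t\}}\,dt$ and $(1-u\tau_\delta)_+=u\int_0^{1/u}\one_{\{\tau_\delta<t\}}\,dt$. So for $u\ge u_*$, Lemma~\ref{lem:graze} gives
\[
\int_X(1-u\tau_\delta)_+\le\int_X(1-u\tau)_++C_0k^{\beta/2}\delta_k^\beta\le\lambda(E)-D(u)+\frac C{\log k}.
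\]
Now let $u\ge0$ be arbitrary, and apply Proposition~\ref{prop} with $u+u_*$. Since $D$ is non-decreasing,
\[
d_k^T\le\lambda(E)-D(u)+(u+u_*+k^{-n-2})\,T\lambda(X)+\frac C{\log k}.
\]
Taking the infimum over $u$ proves \eqref{rate}. Item 1 follows from Lemma~\ref{lem:limit} and the fact that the feasible sets increase with $k$.

Put $\Delta_k:=J(u_k,w_k)-\lambda(E)$, so that $\Delta_k\le C(1+T)/\log k$. On $X_\infty\setminus Y_k$ we have $w_k\ge\frac12$. On $Y_k\cap E$ we have $u_k\tau>\frac12$, by Lemma~\ref{lem:weak}. Together with \eqref{L1}, this gives
\begin{equation}\label{errors}
\|w_k-\one_E\|_{L^1}\le\Delta_k+2D(u_k),\qquad
\lambda(Y_k\triangle X_\infty)\le2\|w_k-\one_E\|_{L^1}+2D(u_k).
\end{equation}

Suppose $T>\bar\tau$. Then $D(u_k)\le u_k\bar\tau\lambda(X)$, and \eqref{weak} gives $u_k(T-\bar\tau)\lambda(X)\le\Delta_k$. With \eqref{rate} and \eqref{errors}, this proves item 2.

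In general $(0,0,1)$ is feasible, so $u_kT\lambda(X)\le\lambda(X)+1$ and $u_k\le C/T$. By concavity, $D(u_k)\le CD(1/T)$. Item 3 follows from \eqref{rate}, \eqref{errors} and Lemma~\ref{lem:limit}.
\end{proof}

Items 1 and 2 contain the main theorem of \cite{oth19}, with a rate and without (H1) or (H3). Item 3 also removes (H2) and the need to know $\bar\tau$.

\subsection{Guaranteed inner approximations}

When $u>0$, Lemma~\ref{lem:weak} shows only that a state with $v(x)<0$ stays in $\Omega$ for a time $|v(x)|/u$. Imposing $u=0$ can make the program useless, as Section~\ref{sec:vdp} shows. We now prove that the robust program gives a guarantee for all times even when $u>0$.

Let $\Xa$ be the set of $x\in X_\infty$ whose trajectory converges to some asymptotically stable compact invariant subset of $\Omega$. This subset may depend on $x$ and need not be minimal. The following description is essentially known; see Conley \cite{c78}, and \cite{r17,l20} in the context of robust safety.

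\begin{lemma}\label{lem:att}
For $x\in\Omega$, the following are equivalent:
\begin{itemize}
\item[(a)] $\tau_\delta(x)=\infty$ for some $\delta>0$;
\item[(b)] for some $\delta>0$, no $\delta$-trajectory from $x$ leaves $\Omega$;
\item[(c)] $x\in\Xa$.
\end{itemize}
\end{lemma}
\begin{proof}
Clearly (a) implies (b). Assume (b). Let $N$ be the closure of the set of points reached from $x$ by $\frac\delta2$-trajectories at times $t\ge1$. Let $\rho:=\min\{R,\delta/(2+2\Lambda)\}$ and $|z|\le\rho$. Adding $(s-t+1)z$ to a curve in $B$, for $s\in[t-1,t]$, moves its endpoint by $z$ and increases its defect by at most $\delta/2$. Applied to $\frac\delta2$-trajectories, this shows that $N$ is a compact subset of $\Omega$. Applied to a final arc of the exact flow, it shows that $\varphi_1(N)\subset\mathrm{int}(N)$. Since $N$ is positively invariant, $\bigcap_{t\ge0}\varphi_t(N)$ is an asymptotically stable compact invariant set that attracts $N$. As $\varphi_1(x)\in N$, (c) holds.

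Assume (c). An asymptotically stable compact invariant set has a smooth strict Lyapunov function $V$ in a neighbourhood \cite{w69}. A small sublevel set $N$ of $V$ is a compact subset of $\Omega$, and $\nabla V\cdot f<0$ on the corresponding level set. So for small $\delta$, we have $N\subset\Omega_\delta$ and no $\delta$-trajectory leaves $N$. Choose $t$ with $\varphi_t(x)\in\mathrm{int}(N)$. By Gronwall's inequality, for small $\delta$ all $\delta$-trajectories from $x$ stay in $\Omega_\delta$ on $[0,t]$ and lie in $N$ at time $t$. This is (a).
\end{proof}

Let $L$ be any Lipschitz constant of $f$ on $B$; one can be read off the coefficients. Set
\[
\varepsilon_k:=\frac1{k\sqrt n},\qquad \Theta_k:=1+\lceil4nR(1+L)k\rceil^n.
\]
The key point is that a slightly larger disturbance turns any exit into an exit within the known time $\Theta_k$. Pigeonhole arguments of this kind appear in the verification of noisy hybrid systems \cite{f99,ab01}.

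\begin{lemma}\label{lem:loop}
If an $\frac{\varepsilon_k}2$-trajectory from $x\in\Omega$ leaves $\Omega$, then some $\varepsilon_k$-trajectory from $x$ reaches $Z$ within time $\Theta_k$ while staying in $X$.
\end{lemma}
\begin{proof}
Partition $[-R,R]^n$ into $\Theta_k-1$ equal cubic cells. Their diameter is at most $\varepsilon_k/(2+2L)$. Let the given trajectory $\gamma$ first meet $Z$ at time $t_*$, and put $x_i:=\gamma(t_*-i)$ for $0\le i\le\lfloor t_*\rfloor$.

First follow $\gamma$ from $x$ to $x_{\lfloor t_*\rfloor}$, which takes time less than $1$. Suppose we are at $x_i$ with $i\ge1$. Let $l\ge1$ be the smallest index such that $x_l$ is in the cell of $x_i$, and move to $x_{l-1}$ along
\[
s\mapsto\gamma(t_*-l+s)+(1-s)(x_i-x_l),\qquad s\in[0,1].
\]
None of $x_1,\dots,x_{l-1}$ lies in that cell, so each cell starts at most one move. We therefore reach $x_0\in Z$ within time $\Theta_k$.

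Stop the resulting curve when it first meets $Z$. Until then it lies in $X\subset B$, so its defect is at most $\varepsilon_k/2+(1+L)|x_i-x_l|\le\varepsilon_k$.
\end{proof}

\begin{theorem}\label{thm:inner}
Consider the robust program of order $k$ with $T=\Theta_k$.
\begin{enumerate}
\item Every feasible $(u,v,w)$ satisfies
\[
\hat X^k:=\{x\in\Omega:v(x)+u\Theta_k<0\}\subset\Xa\subset X_\infty.
\]
\item For $\frac1k$-optimal solutions and large $k$,
\[
\lambda(\Xa\setminus\hat X^k)\le\lambda\big(\Xa\cap\{\tau_{\delta_k}<\infty\}\big)+O(1/k),
\]
where $\delta_k=O((\log k)/k)$. The right-hand side tends to $0$. In particular, $\lambda(X_\infty\setminus\hat X^k)\to0$ if and only if $\lambda(X_\infty\setminus\Xa)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{ROB} and convexity, $\nabla v\cdot(f+e)\le u$ on $X$ whenever $\|e\|_1\le1/k$, and so whenever $|e|\le\varepsilon_k$. Let $x\in\Omega\setminus\Xa$. By Lemmas~\ref{lem:att} and~\ref{lem:loop}, an $\varepsilon_k$-trajectory in $X$ joins $x$ to some $z\in Z$ within time $\Theta_k$. Hence $0\le v(z)\le v(x)+u\Theta_k$, which proves item 1.

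The function $w+u\Theta_k$ is non-negative on $X$ and at least $1$ on $\Omega\setminus\hat X^k$. Thus $\lambda(X\setminus\hat X^k)\le J(u,w)$. Proposition~\ref{prop} with $u=0$ bounds the optimal value by
\[
\lambda\big(X\cap\{\tau_{\delta_k}<\infty\}\big)+k^{-n-2}\big(1+\Theta_k\lambda(X)\big),
\]
and $\Theta_k=O(k^n)$. Subtracting $\lambda(X\setminus\Xa)$ gives the estimate. Finally, by Lemma~\ref{lem:att} the sets $\{\tau_\delta=\infty\}$ increase to $\Xa$ as $\delta\downarrow0$.
\end{proof}

\begin{remark}
The condition $\lambda(X_\infty\setminus\Xa)=0$ holds, for example, when every trajectory in $X_\infty$ tends to one of finitely many hyperbolic equilibria or periodic orbits in $\Omega$, because the stable manifolds of the non-attracting ones are null sets. It fails around a Hamiltonian centre, where Theorem~\ref{thm:main} still applies. By Lemma~\ref{lem:att}, no certificate that remains valid under some positive level of disturbance can cover a point outside $\Xa$.
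\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A heteroclinic cycle: the rate is sharp}

We use a polynomial system with an attracting heteroclinic cycle, a mechanism that goes back to Bowen (see \cite{t94}):
\begin{equation}\label{eye}
\dot x_1=(1-x_1^2)(x_1-2x_2),\qquad \dot x_2=(1-x_2^2)(2x_1+x_2),\qquad X=[-\tfrac32,4]\times[-\tfrac32,\tfrac32].
\end{equation}
The rectangle is described by $25-|x|^2$, $(x_1+\frac32)(4-x_1)$ and $\frac94-x_2^2$. The lines $x_i=\pm1$ are invariant, and hence so is the square $S:=[-1,1]^2$. The flow commutes with the rotation by $\pi/2$.

\begin{lemma}
System \eqref{eye} satisfies (H1), (H2) and (H3). At the corner $(4,\frac32)$, (H3) holds with respect to both adjacent sides.
\end{lemma}
\begin{proof}
The equilibrium $(2,1)$ has eigenvalues $-3$ and $-10$, which gives (H1).

Consider a trajectory in the half-strip $H:=\{x_1<1,\ 1<x_2<\frac32\}$. While $x_1\ge-\frac78$, we have $\dot x_1\le-(1-x_1^2)$ and $|\frac d{dt}\log(x_2-1)|\le C$. Once $x_1\le-\frac78$, this inequality persists and $\frac d{dt}\log(x_2-1)\ge\frac12$. So the trajectory from $x\in H$ reaches the line $x_2=\frac32$ within time
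\[
C\big(1+|\log(1-x_1)|+|\log(x_2-1)|\big).
\]
By symmetry, $\tau$ is finite and integrable on the parts of $\Omega$ that lie in $H$ or in its rotations by $\pi/2$ and $\pi$.

The rest of $\Omega$ consists of $S$, the set $\Omega\cap\{x_1\ge1,\ x_2\ge-1\}$, and the segments $(-\frac32,-1)\times\{1\}$ and $\{-1\}\times(-\frac32,-1)$. Its closure meets $\partial X$ in $\{4\}\times[-1,\frac32]$, in $[1,4]\times\{\frac32\}$, and at the points $(-\frac32,1)$ and $(-1,-\frac32)$. There we have, respectively, $\dot x_1<0$, $\dot x_2<0$, $\dot x_1>0$ and $\dot x_2>0$. So this remaining set is positively invariant and equals $X_\infty$, and (H2) and (H3) hold.
\end{proof}

\begin{theorem}\label{thm:lower}
For system \eqref{eye}, all large $k$ and all $T>\bar\tau$,
\[
d_k^T-\lambda(E)\ge\min\Big\{2,\ c\,\frac{T-\bar\tau}{\log k}\Big\}.
\]
The same bound holds if \eqref{LP} is solved over all polynomials of degree at most $2k$, with pointwise inequalities. For fixed $T>\bar\tau$, both $d_k^T-\lambda(E)$ and $u_k$ are of exact order $1/\log k$.
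\end{theorem}
\begin{proof}
Let $I:=[-\frac32,-1]\times\{-1\}$. We first show that, for small $h>0$, every point of $S\cup I$ is joined to $(-\frac32,-1)\in Z$ by a chain of trajectory arcs in $S\cup I$. The arcs have total duration at most $C\log(1/h)$. They are separated by at most $C$ jumps of length at most $h$, each within $S$ or within $I$.

On $S$, the function $\Pi:=(1-x_1^2)(1-x_2^2)$ satisfies
\[
\dot\Pi=-2|x|^2\,\Pi\le-2(1-\Pi)\Pi.
\]
One jump ensures $\Pi\le1-h^2$. After a time $2\log(1/h)$ we then have $\Pi\le h^2$, and a second jump reaches $\partial S$. On each side of $S$ the flow runs counterclockwise, with speed at least $1-\xi^2$, where $\xi$ is the free coordinate. Jumping into and out of the corners, we reach $(-1,-1)$ in time $C\log(1/h)$. On $I$ we have $\dot x_1\le-\frac12(x_1^2-1)$. So one more jump and one more arc of duration $C\log(1/h)$ complete the chain.

Now let $(u,v,w)$ be feasible for \eqref{LP}, with $v,w$ of degree at most $2k$. By \eqref{weak},
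\begin{equation}\label{low}
J(u,w)-\lambda(E)\ge\int_Sw\,d\lambda+u(T-\bar\tau)\lambda(X).
\end{equation}
Assume that the left-hand side is less than $2$. Since $\lambda(S)=4$, we have $w<\frac12$ somewhere on $S$. Hence $M:=\max_{S\cup I}(-v)>\frac12$.

By Markov's inequality, a polynomial $p$ of degree at most $2k$ has Lipschitz constant at most $Ck^2\max|p|$ on a fixed rectangle or segment. So $w\ge\frac12\max_Xw$ on a subset of $X$ of area at least $ck^{-4}$. Since $w\ge0$ and $\int_Xw\le C$, we get $v\le w\le Ck^4$ on $X$. Markov's inequality then shows that $v$ has Lipschitz constant at most $Ck^2(M+k^4)$ on $S$ and on $I$.

Follow the chain with $h:=k^{-7}$ from a point where $v=-M$. Along the arcs $v$ increases at rate at most $u$, and at the endpoint $v\ge0$. Therefore
\[
M\le Cu\log k+Ck^{-5}(M+k^4).
\]
As $M>\frac12$, this forces $u\ge c/\log k$ for large $k$. Inserting this in \eqref{low} proves the lower bounds. The matching upper bounds are item 2 of Theorem~\ref{thm:main}.
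\end{proof}

\begin{corollary}\label{cor}
A sequence $T_k>0$ satisfies $d_k^{T_k}\to\lambda(E)$ for every polynomial system if and only if $T_k\to\infty$ and $T_k=o(\log k)$.
\end{corollary}
\begin{proof}
Sufficiency is item 3 of Theorem~\ref{thm:main}. Suppose $T_k\le T$ along a subsequence. Multiply the vector field \eqref{eye} by a small positive constant, so that $\bar\tau>T$. Along that subsequence, $d_k^{T_k}\le d_k^T\to\ell^T<\lambda(E)$. If instead $T_k/\log k$ is bounded away from zero along a subsequence, Theorem~\ref{thm:lower} rules out convergence for \eqref{eye}.
\end{proof}

\subsection{The Van der Pol oscillator}\label{sec:vdp}

The test system of \cite{oth19} is
\[
\dot x_1=-2x_2,\qquad \dot x_2=0.8\,x_1+10\,(1.02^2x_1^2-0.2)\,x_2.
\]
Up to scaling, this is the Van der Pol equation in reverse time. It is classical that it has a unique periodic orbit $\Gamma$, which is hyperbolic and repelling. The open region $A$ inside $\Gamma$ is the basin of the origin, and the trajectories outside $\bar A$ are unbounded. Take any $X$ with $\bar A\subset\Omega$. Then $X_\infty=\bar A$ and $\Xa=A$.

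\begin{proposition}
At every order, each feasible point of \eqref{SOS} with $u=0$ has $\{v<0\}=\emptyset$. In contrast, the guaranteed sets of Theorem~\ref{thm:inner}, for $\frac1k$-optimal solutions, satisfy
\[
\lambda(X_\infty\setminus\hat X^k)=O\Big(\frac{\log k}k\Big).
\]
\end{proposition}
\begin{proof}
If $u=0$, then $v$ is non-increasing along $\Gamma$, hence constant on $\Gamma$. Odani \cite{o95} proved that $\Gamma$ lies on no algebraic curve. So $v$ is a constant polynomial, and the constant is non-negative because $v\ge0$ on $Z$.

Let $\varrho$ be the signed distance to $\Gamma$, positive in $A$. Near $\Gamma$ we have $\nabla\varrho\cdot f=b\varrho$ with $b$ smooth. The time average of $b$ on $\Gamma$ is the Floquet exponent $\mu>0$. So there is a smooth $\psi$ with $\nabla\psi\cdot f=\mu-b$ on $\Gamma$. Then $h:=e^\psi\varrho$ satisfies $\nabla h\cdot f\ge\mu h/2$ on a collar $\{0\le h\le h_0\}$.

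Along a $\delta$-trajectory in this collar, $\dot h\ge\mu h/2-C\delta$, which is positive when $h\ge C'\delta$ for a suitable $C'$. Hence, for small $\delta$, we have $\tau_\delta=\infty$ on $A$ outside a collar of area $O(\delta)$. Theorem~\ref{thm:inner} gives the result.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The hierarchy of \cite{oth19} converges for every polynomial system once its time parameter grows slowly enough. For a fixed parameter above the average exit time, its worst-case error is of exact order $1/\log k$. The lower bound uses only the degree of the polynomials, so a stronger Positivstellensatz cannot improve it. Perturbing the vector field by $1/k$ in one constraint turns the finite-horizon guarantee into a guarantee for all times, and the problem remains a single LMI problem at each order.

Two limitations remain. The guaranteed sets exhaust $\Xa$, which can have smaller volume than $X_\infty$. Also, $\Theta_k$ grows like $k^n$, so the robust program requires high solver accuracy; we have not tested it numerically. A smaller bound in Lemma~\ref{lem:loop} would ease this requirement.

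\end{document}
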